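# The Phase Transitions of Message Passing in Shuffled Regression, Round by Round

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Li (2023) predicted the recovery threshold of shuffled regression by replacing the min-sum message passing (MP) updates with a branching random walk. We ask what these updates do when they are actually run. How many rows are wrong after $t$ rounds, and how many rounds does exact recovery take?

Let $c=m\cdot\mathsf{snr}/\log n$, for $n$ samples with $m$ responses each. In high dimension, we prove that $n^{e_t+o(1)}$ rows are wrong after $t$ rounds, where $e_t$ follows an explicit scalar recursion. Each number of rounds therefore has its own sharp threshold for exact recovery. The first three are $c=8$, $(28+8\sqrt{10})/9$ and $3+\sqrt5$, and the sequence decreases to the maximum likelihood threshold $4$.

We also determine the error curve and the convergence time as $c$ approaches $4$. At distance of order $1/\log^2 n$ from the threshold, the term that the branching random walk discards matters at leading order. It accelerates the algorithm, and the convergence time is an explicit multiple of $\log^2 n$.

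## 1 Introduction

Consider the shuffled regression model
$$\mathbf Y=\mathbf\Pi\mathbf X\mathbf B+\sigma\mathbf W. \tag{1}$$
Here $\mathbf\Pi$ is an unknown permutation matrix and $\mathbf B\in\mathbb R^{p\times m}$ is fixed. The matrices $\mathbf X\in\mathbb R^{n\times p}$ and $\mathbf W\in\mathbb R^{n\times m}$ have independent standard normal entries. Put $\mathsf{snr}=\|\mathbf B\|_F^2/(m\sigma^2)$ and $c=m\cdot\mathsf{snr}/\log n$. When $\mathbf B$ is known (the oracle case), maximum likelihood is a linear assignment problem. In high dimension, its exact recovery threshold is $c=4$.

Zhang and Li (2023) reach this threshold from the MP equations in two heuristic steps. First, they treat the messages as independent. Second, they assume that recovery has already succeeded, which removes one term from the recursion and leaves a branching random walk (BRW). The sign of its speed then predicts the threshold.

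The algorithm itself starts far from success, and it runs on a complete bipartite graph with dependent weights. This paper analyzes it without either simplification.

### 1.1 Related work

The oracle problem is also known as Gaussian database alignment or geometric planted matching. Dai, Cullina and Kiyavash (2019) and Kunisky and Niles-Weed (2022) study exact recovery by maximum likelihood. The latter also ask how other algorithms, including MP, compare with it. Wee, Yang, Fan and Mao (2026) show that no positive fraction of the rows can be matched when $c<2$.

The closest work is Dai, Cullina and Kiyavash (2023). They bound the number of errors of row-by-row decoding and of maximum likelihood. Their exponents are the first term $e_1$ and, for $2<c<4$, the limit of our recursion.

Bayati, Shah and Sharma (2008) prove that min-sum MP finds a unique optimal assignment within $O(n\cdot\text{largest weight}/\text{optimality gap})$ rounds. Brunsch et al. (2013) give a smoothed analysis. Salez and Shah (2009) show that a bounded number of rounds is nearly optimal for i.i.d. weights. Semerjian, Sicuro and Zdeborová (2020) introduced the link between planted matching and BRW, and Ding, Wu, Xu and Yang (2023) proved the resulting threshold for almost exact recovery. We know of no earlier sharp result for exact recovery of a planted matching with a prescribed number $t\ge2$ of rounds.

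Our counting of small subgraphs follows the extension method for random graphs (Spencer, 1990). The $\pi^2$ correction caused by a cutoff goes back to Brunet and Derrida (1997). The moment method for paths confined to a strip comes from work on killed BRW and minimum mean-weight cycles (Gantert, Hu and Shi, 2011; Ding, Sun and Wilson, 2015), and rests on estimates of the kind proved by Mogul'skii (1974).

### 1.2 Our contributions

- Theorem 1 gives the error exponent and the exact recovery threshold for every fixed number of rounds, with matching upper and lower bounds.
- Theorem 2 gives the error curve and the convergence time when $c\downarrow4$, down to $c-4\asymp1/\log^2n$.
- Corollary 1 carries the fixed-round results over to the non-oracle cost of Zhang and Li (2020), when enough rows are unpermuted.

The main difficulty is that the cutoff is created by the messages themselves. Upper bounds on messages require lower bounds from earlier rounds, and conversely, so we prove both in one induction.

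### 1.3 Notations

We write $L=\log n$, $\lambda=c/4$, $\delta=\lambda-1$ and $x_+=\max(x,0)$. The stable rank is $\mathrm{sr}(\mathbf B)=\|\mathbf B\|_F^2/\|\mathbf B\|_{\mathrm{op}}^2$, and $\rho=(L/\mathrm{sr}(\mathbf B))^{1/4}$.

Throughout, $c$ has a finite positive limit and $\mathrm{sr}(\mathbf B)/L\to\infty$, so that $\rho\to0$. "W.h.p." means with probability tending to one. Terms $o(1)$ are uniform over vertices and edges, and $c'$ is a positive constant that may change from line to line.

## 2 Permutation Recovery by Message Passing

### 2.1 The algorithm

Relabel the samples so that $\mathbf\Pi=\mathbf I$. Form the complete bipartite graph whose *rows* are the responses and whose *columns* are the covariates, with weights
$$A_{ij}=\frac{\langle\mathbf Y_i,\mathbf B^\top\mathbf X_j\rangle-\tfrac12\|\mathbf B\|_F^2}{2\sigma^2L}. \tag{2}$$
The true partner of a vertex $v$ is $\bar v$, and $\{v,\bar v\}$ is a *pair*. The edge $v\bar v$ is *planted*, with weight $a_v$. All other edges are *cross* edges. The *increment* $\xi$ of an edge is its weight if it is a cross edge, and minus its weight if it is planted.

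Starting from $M^0=0$, round $s$ computes *offers* and *messages*:
$$O^s_{vy}=A_{vy}-M^{s-1}_{y\to v},\qquad M^s_{v\to x}=\max_{y\ne x}O^s_{vy}. \tag{3}$$
After round $t$, each row selects the column with the largest offer. Up to sign, (3) is the zero-temperature update of Zhang and Li (2023). The selected edge is the one with $A_{vy}-M^t_{v\to y}-M^{t-1}_{y\to v}>0$. The scaling and centering in (2) do not affect the selection.

A row is *wrong* if its planted offer is not the unique largest one. Let $N_t$ be the number of wrong rows after round $t$, and define the convergence time
$$T=\min\{t\ge1:N_s=0\text{ for all }s\ge t\}.$$

Write $U^s_v=M^s_{v\to\bar v}$. For $s\ge1$, this is the best cross offer to $v$. For a cross edge $vy$ and $s\ge2$, the definitions give
$$M^{s-1}_{y\to v}\ge a_y-U^{s-2}_{\bar y},\qquad\quad v\text{ is wrong in round }t\iff a_v\le U^t_v+U^{t-1}_{\bar v}. \tag{4}$$
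The BRW heuristic treats the first inequality as an equality.

### 2.2 The edge weights

Put
$$I(x)=\frac{(x+\lambda)^2}{2\lambda}=\frac\lambda2+x+\frac{x^2}{2\lambda}.$$

**Lemma 1.**

(a) *W.h.p. $\mathbf X$ has the following property. Given $\mathbf X$, the rows of $A$ are independent Gaussian vectors. Each increment has mean $-\lambda+O(\rho)$, and all covariances are within $O(\rho/L)$ of those of independent variables with variance $\lambda/L$.*

(b) *There is an event $\mathcal G$ of probability $1-o(1)$ with the following property. Fix $w>-\lim\lambda$ and $\theta>\lim I(w)$. Let $v$ be a vertex, and let $\mathcal S\not\ni\bar v$ be a set of vertices on the other side that is determined by the data of the other pairs. Then*
$$\mathbb P\Big(\mathcal G,\ |\mathcal S|\ge n^\theta,\ \max_{y\in\mathcal S}A_{vy}<w\Big)\le n^{-c'/\rho}+e^{-n^{c'}}.$$

*Proof.* The vectors $\mathbf B^\top\mathbf X_j/\sigma$ are i.i.d. $\mathcal N(0,\mathbf\Sigma)$, with $\operatorname{tr}\mathbf\Sigma=4\lambda L$ and $\|\mathbf\Sigma\|_{\mathrm{op}}=4\lambda\rho^4$. By Bernstein's inequality, their Gram matrix is entrywise within $O(\rho L)$ of $4\lambda L\,\mathbf I$, except with probability $2n^{2-c'/\rho^2}$. This gives (a).

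The same estimate holds for i.i.d. $\mathcal N(0,\mathbf\Sigma+\mathbf\Sigma^2)$ vectors. Let $\mathcal G$ be the event that it holds for both families $(\mathbf I+\mathbf\Sigma)^{1/2}\mathbf B^\top\mathbf X_j/\sigma$ and $\mathbf\Sigma^{1/2}\mathbf Y_i/\sigma$. Given the other pairs, $(A_{vy}+\lambda)_{y\in\mathcal S}$ is centered Gaussian. Its covariance is a submatrix of one of these two Gram matrices, divided by $4L^2$.

Apply Fact 2 of Appendix B with $r=O(\rho)$. The maximum of $n^\theta$ independent standard normals exceeds $(1-\epsilon)\sqrt{2\theta L}$ except with probability $e^{-n^{c'}}$. The common term exceeds $-\epsilon\sqrt L$ except with probability $n^{-c'/\rho}$. Taking $\epsilon$ small proves (b). ∎

By (a), w.h.p. all weights lie in $[-C_0,C_0]$ for a large constant $C_0$. **All counts and moments of subgraphs in Section 3 and Appendix A are restricted to such weights and are conditional on $\mathbf X$ as in (a).** On this range, the joint density of the increments of $q=o(1/\rho)$ distinct edges is
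$$e^{O(q^2\rho L)}\prod_{i=1}^q\sqrt{L/(2\pi\lambda)}\;n^{-I(\xi_i)}. \tag{5}$$

### 2.3 What the branching random walk gives

The next bound adapts the path argument of Bayati, Shah and Sharma (2008).

**Proposition 1.** *If $\delta>0$ and $\rho=o(\delta)$, then $T=O(1/\delta)$ w.h.p.*

*Proof.* Give the arc $i\to j$ the value $G_{ij}=A_{ij}-A_{ii}+\delta/2$. Given $\mathbf X$, arcs with distinct tails are independent, and
$$\mathbb E\,n^{G_{ij}}=n^{-1-\delta/2+O(\rho)}\le1/n.$$
The expected number of simple paths of value at least $3$ is therefore at most $1/n$. By Fact 1, the expected number of cycles of nonnegative value is $O(\sum_j j^{-1}(jL)^{-1/2})=o(1)$. Hence w.h.p. every directed walk has value at most $3$.

Suppose that a row is wrong in round $t$. Iterating (4) gives $2t$ consecutive alternating edges with nonnegative total increment. After at most two end edges are dropped, they form a directed walk of value at least $(t-1)\delta/2-2C_0$. Thus $t=O(1/\delta)$. ∎

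## 3 The Phase Transition Points for a Fixed Number of Rounds

**Theorem 1.** *Suppose that $\mathrm{sr}(\mathbf B)/\log n\to\infty$ and that $c$ tends to a limit in $(2,\infty)$, again written $c$. Set $e_0=1$ and*
$$e_{t+1}=\begin{cases}1-\big(\sqrt{c/2}-\sqrt{e_t}\big)^2,&e_t\ge c/8,\\[2pt] e_t+1-c/4,&e_t<c/8.\end{cases} \tag{6}$$
*For each fixed $t\ge1$, w.h.p.*
$$N_t=n^{e_t+o(1)}\ \text{ if }e_t>0,\qquad\quad N_t=0\ \text{ if }e_t<0.$$
*The equation $e_t=0$ has a unique root $c_t$. These roots decrease, and $c_t=4+(2+o(1))/t$ as $t\to\infty$. If $c_t<c<c_{t-1}$, where $c_0=\infty$, then $T=t$ w.h.p.*

**Table 1.** Exact recovery thresholds for $c=m\cdot\mathsf{snr}/\log n$.

| Rounds $t$ | 1 | 2 | 3 | 4 | $t\to\infty$ |
|---|---|---|---|---|---|
| $c_t$ | $8$ | $\frac{28+8\sqrt{10}}9\approx5.922$ | $3+\sqrt5\approx5.236$ | $\approx4.902$ | $4$ |

**Remark 1.** The quantity $1-e_{t+1}$ is the error exponent of orthogonal signaling at rate $e_t$ on a Gaussian channel of capacity $c/2$ (Gallager, 1968, Section 8.2). Each round thus behaves as if every row competed only with the $n^{e_t}$ columns left unresolved by the previous round.

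For $2<c<4$, the limit of $e_t$ is the larger root of $\sqrt e+\sqrt{1-e}=\sqrt{c/2}$. This is the exponent that Dai, Cullina and Kiyavash (2023) obtain for maximum likelihood.

### 3.1 Counting small subgraphs

We use the following terms.

- A *string* is a sequence of consecutive edges that alternate between planted and cross edges. Edges may repeat.
- A *walk* is a string that starts and ends with a planted edge.
- An *arm* from $v$ is a string that leaves $v$ by a cross edge and ends with a planted edge. An arm may also be empty.
- A *configuration* is a set of pairs, together with their planted edges and some cross edges between them.

The *excess* of a configuration or string is
$$\mathrm{ex}=\sum_{\text{edges}}I(\xi)-\#\{\text{planted edges}\}, \tag{7}$$
where a string counts edges with multiplicity.

**Lemma 2.** *W.h.p. the following hold for configurations and strings of bounded size.*

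(a) *For fixed $x$, at most $n^{x+o(1)}$ configurations have excess at least $-x$. In particular, every configuration has excess at most $o(1)$.*

(b) *Every walk has excess at most $o(1)$. Each of its pairs lies in a configuration whose excess is at least that of the walk, minus $o(1)$.*

(c) *Suppose that a configuration $H$ contains $v$ but not the edge $vy$, and that an arm starting with $vy$ has excess at least $x$. Then $H$ can be enlarged by boundedly many edges so that its excess grows by at least $x-o(1)$.*

*Proof.* (a) There are $O(n^j)$ configurations with $j$ pairs. By (5), each satisfies $\mathbb E\,n^{\mathrm{ex}}\le n^{-j+o(1)}$. Apply Markov's inequality.

(b) Loop erasure splits the walk into simple alternating cycles and one walk through distinct pairs. These pieces are configurations, and their excesses add up to that of the walk. Each piece has excess at most $o(1)$, which gives both claims.

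(c) Follow the arm until it first enters a pair that lies in $H$ or that it has already visited. Add this initial part to $H$, or the whole arm if this never happens. The added edges are new and distinct. The remainder of the arm is empty or is a walk, so it has excess at most $o(1)$. ∎

### 3.2 Proof of Theorem 1

In this proof we identify $\lambda$ with its limit. The map in (6) is continuous, increasing in $e_t\le1$, and strictly decreasing in $c$. Since $e_1<1$, the sequence $e_t$ decreases. Define
$$w_s=\begin{cases}\sqrt{2\lambda e_{s-1}}-\lambda,&e_{s-1}\ge\lambda/2,\\ e_{s-1}-\lambda/2,&e_{s-1}<\lambda/2,\end{cases}\qquad u_0=0,\quad u_s=w_s-u_{s-1}.$$
The $w_s$ decrease and are smaller than $\lambda$. If $w_s\ge0$, then $I(w_s)=e_{s-1}$ and $I(-w_s)=1-e_s$. Convexity and $I'(0)=1$ give
$$I(b)\ge e_{s-1}+(b-w_s)\qquad\text{if }b\ge w_s\text{ or }w_s\le0, \tag{8}$$
$$I(-a)\ge1-e_s-(a-w_s)_+\qquad\text{for all }a. \tag{9}$$
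When $w_s\le0$, (9) also holds with $a-w_s$ in place of its positive part.

**Stage I: Locate the messages.**

**Lemma 3.** *For each fixed $s\ge1$, the following hold w.h.p.*

(i) *If $w_s\ge0$, every message of round $s$ is at least $u_s-o(1)$.*

(ii) *If a cross offer satisfies $O^s_{vy}\ge u_s+x$ with $x\ge0$, then some arm starting with $vy$ has at most $s+1$ edges and excess at least $x-o(1)$.*

*Proof.* We prove both parts by induction. The conclusion of (i) is trivial in round $0$.

*Part (ii).* Write $b=A_{vy}$ and $a=a_y$. For $s=1$, take the arm $v,y,\bar y$ and use (8).

For $s\ge2$, put $x'=(U^{s-2}_{\bar y}-u_{s-2})_+$. There is an arm from $\bar y$ of excess at least $x'-o(1)$, which we take to be empty if $x'=0$. Prepend $v,y,\bar y$ to it. By (4),
$$b-w_s\ge x+(a-w_{s-1})-x'.$$
If $w_{s-1}\ge0$, part (i) also gives $b-w_s\ge x-o(1)$. Hence $b-w_s\ge x+(a-w_{s-1})_+-x'-o(1)$. If $w_{s-1}<0$, we use instead the version of (9) without the positive part. In both cases, (8) and (9) yield
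$$I(b)+I(-a)-1\ge x-x'-o(1),$$
which proves (ii).

*Part (i).* For $s=1$, apply Lemma 1(b). For $s\ge2$, suppose that $M^s_{v\to x}<u_s-\epsilon$ for a fixed $\epsilon>0$.

There are $n^{e_{s-1}-o(1)}$ pairs with planted weight at most $w_{s-1}$. Apply Lemma 1(b), with a union bound over $v$ and over bounded sets of pairs containing $v$. Outside any such set, there is then a vertex $y$ with $a_y\le w_{s-1}$ and $A_{vy}\ge w_s-o(1)$.

Start with the configuration $H$ formed by the pairs of $v$ and $x$. Its excess is at least $-2$. Add such a vertex $y$, its pair and the edge $vy$. This lowers the excess by at most $o(1)$.

Our assumption forces $M^{s-1}_{y\to v}\ge u_{s-1}+\epsilon-o(1)$. By (i) in round $s-2$, the planted offer to $y$ in round $s-1$ is at most $u_{s-1}+o(1)$. So this message equals a cross offer along an edge outside $H$. Part (ii) and Lemma 2(c) enlarge $H$ and raise its excess by $\epsilon-o(1)$.

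After $\lceil3/\epsilon\rceil$ repetitions, $H$ contradicts Lemma 2(a). ∎

**Stage II: Bound the number of errors from above.** Let $v$ be wrong in round $t$. Put $x=(U^t_v-u_t)_+$ and $x'=(U^{t-1}_{\bar v}-u_{t-1})_+$. By (4), $a_v-w_t\le x+x'$.

Join the two arms from Lemma 3(ii) by the edge $v\bar v$. By (9), the resulting walk has excess at least
$$I(-a_v)-1+x+x'-o(1)\ge-e_t-o(1).$$
Lemma 2(a,b) gives $N_t\le n^{e_t+o(1)}$. In particular, $N_t=0$ if $e_t<0$.

**Stage III: Construct errors.** Assume $e_t>0$, so that $w_1\ge0$, and fix a small $\epsilon>0$.

If $w_t\ge0$, then Lemma 3(i) and (4) show that every row with $a_v<w_t-\epsilon$ is wrong. There are $n^{e_t-O(\epsilon)}$ such rows.

Otherwise, let $k$ be the last index with $w_k\ge0$, and put $j=t-k$. Then $1-\lambda/2\le e_k<\lambda/2$, so $\delta>0$. Also $e_t=e_k-j\delta$. Split the pairs into $j+1$ nearly equal groups. Count the paths $x_0,\dots,x_{2j}$ that take their $i$th pair from the $i$th group and satisfy the following conditions:

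- the vertex $x_j$ is a row, and $a_{x_0}\le w_k$;
- the edges alternate, starting with a cross edge;
- the cross edges have weight at least $\epsilon$, and the $j$ planted edges have weight at most $0$.

Put $\vartheta=I(\epsilon)+\lambda/2-1>0$ and $\nu=e_k-j\vartheta=e_t-O(\epsilon)$. By (5), the expected count is $n^{\nu+o(1)}$. Each path, with the pair of $x_0$, is a configuration of excess at least $-\nu$.

Each component of the intersection of two distinct paths has an expected number of copies with exponent at least
$$1-\lambda/2-(j-1)\vartheta=I(\epsilon)-j\vartheta>\nu.$$
So the expected number of couples of distinct intersecting paths is at most $n^{\nu-c'}$. Disjoint paths are independent. Chebyshev's inequality therefore gives $n^{\nu-o(1)}$ mutually disjoint paths.

Call a path *blocked* if, in some round $s\le t$, one of its vertices has a cross offer above $u_s+\epsilon/3$ along an edge outside the path. By Lemmas 3(ii) and 2(c), a blocked path extends to a configuration of excess at least $-\nu+\epsilon/3-o(1)$. By Lemma 2(a), almost all of our paths are unblocked.

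Put $\bar u_s=(-1)^{s-k}u_k$. Since $w_{k+1}<0$ and the $w_s$ decrease, we have $u_s\le\bar u_s$ for $s\ge k$. On an unblocked path, follow the two messages that leave its ends in round $k$ and advance one edge per round toward $x_j$. We claim that in round $s$ they are at most $\bar u_s+\epsilon/3$ on cross edges and at least $\bar u_s-\epsilon/3$ on planted edges.

At $x_{2j}$, the claim is Lemma 3(i). At $x_0$, the planted offer is at most $w_k-u_{k-1}+o(1)=u_k+o(1)$, and the path is unblocked. For the induction step, such a message produces an offer of at least $\bar u_{s+1}+2\epsilon/3$ along a cross edge, and of at most $\bar u_{s+1}+\epsilon/3$ along a planted edge. Since the path is unblocked, the claim follows.

In round $t$, the row $x_j$ receives one offer of each kind, so it is wrong. Letting $\epsilon\to0$ gives $N_t\ge n^{e_t-o(1)}$.

**Stage IV: Compute the thresholds.** At $c=4$ all $e_t$ exceed $1/2$, and at $c=8$ we have $e_1=0$. Monotonicity gives unique, decreasing roots $c_t\in(4,8]$. Recursion (6) can be written as
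$$e_{t+1}=e_t-\delta-2\Big(\sqrt{(e_t)_+}-\sqrt{\lambda/2}\Big)_+^2 .$$
As $\delta\downarrow0$, the sequence falls below $1/2+\epsilon$ in $O_\epsilon(1)$ steps. It always falls by at least $\delta$ per step, and by exactly $\delta$ below $\lambda/2$. It therefore reaches zero after $(1/2+o(1))/\delta$ steps, which gives the asymptotics of $c_t$.

Finally, for $c>4$, Proposition 1 leaves only boundedly many rounds to check. This gives the statement about $T$. ∎

## 4 Extension to the Near-Critical Case

We now let $c$ approach $4$, so that the number of rounds diverges.

**Theorem 2.** *Suppose that $\mathrm{sr}(\mathbf B)\ge n^{\Omega(1)}$, that $\delta=c/4-1\to0$, and that $\delta\log^2n\to z\in(0,\infty]$. Put $\gamma=\pi^2/z$, and define $\omega(\tau)$ and $\tau_*$ by*
$$\int_0^{\omega(\tau)}\frac{w^2\,dw}{w^2+\gamma}=\tau,\qquad\omega(\tau_*)=\tfrac12 .$$
*For each fixed $\tau\in(0,\tau_*)$, w.h.p.*
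$$N_{\lfloor\tau/\delta\rfloor}=n^{1/2-\omega(\tau)+o(1)}.$$
*Moreover, in probability,*
$$\delta T\to\tau_*=\frac12-\frac{\pi}{\sqrt z}\arctan\frac{\sqrt z}{2\pi}, \tag{10}$$
*where the right side is $1/2$ if $z=\infty$.*

### 4.1 Proof outline

The full proof is in Appendix A. It has three phases.

- **Phase I: Confinement.** After recentering, all messages in round $\tau/\delta$ are at least about $-\omega/2$. Messages enter (3) with a minus sign, so this lower bound caps the values that can travel along a string. The strings that matter therefore stay in a strip of width $\omega$.
- **Phase II: A local cost.** We charge for confinement through sliding windows along a string. This cost is almost additive, so it survives loop erasure and extends Lemma 2 to long strings.
- **Phase III: Closing the induction.** Confinement lowers the messages at an additional rate proportional to $\omega^{-2}$, which in turn widens the strip. This gives $\omega'=1+\gamma/\omega^2$. A second moment argument supplies the strings that maintain the lower bound.

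### 4.2 An illustrating example

Let $\mathbf B$ be a multiple of the identity, with $m=p$ proportional to $n$, as in Zhang and Li (2023). If $\log^{-2}n\ll c-4\ll1$, then $T\sim2/(c-4)$. The convergence time is then inversely proportional to the BRW speed.

If instead $m\cdot\mathsf{snr}=4\log n+4z/\log n$, the same rule would predict $T\sim\log^2n/(2z)$. The coefficient in this prediction diverges as $z\downarrow0$. By (10), the true coefficient $\tau_*/z$ is smaller for every $z>0$, and it tends to the finite limit $1/(24\pi^2)$.

**Remark 2.** The proofs use the model only through Lemma 1. Both theorems therefore also hold for planted matching with independent weights, distributed as $\mathcal N(\lambda,\lambda/L)$ on planted edges and $\mathcal N(-\lambda,\lambda/L)$ on cross edges.

## 5 Extension to the Non-Oracle Case

When $\mathbf B$ is unknown, Zhang and Li (2020) use the weights $\mathbf Y\mathbf Y^\top\mathbf X\mathbf X^\top$. We return to the original labels, write $\pi$ for the permutation, and let $h$ be the number of permuted rows.

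**Corollary 1.** *Assume the hypotheses of Theorem 1, and that $n-h\gg\sqrt{nmp/\log n}$. For each fixed $t$, the conclusions about $N_t$ hold for MP run on $\mathbf Y\mathbf Y^\top\mathbf X\mathbf X^\top$.*

*Proof.* Take $\sigma=1$. The $(i,j)$ entry is $\sum_l\langle\mathbf Y_i,\mathbf Y_l\rangle\langle\mathbf X_l,\mathbf X_j\rangle$. Since $m,p\gg L$, w.h.p. all $\|\mathbf Y_l\|^2$ are $O(m)$ and all $\|\mathbf X_l\|^2$ are $O(p)$. At most four terms have $\{l,\pi(l)\}\cap\{\pi(i),j\}\ne\emptyset$, and each of them is $O(mp)$.

Condition on $\mathbf X_{\pi(i)},\mathbf W_i,\mathbf X_j$. Every other term is a product of Gaussians with variances $O(m)$ and $O(p)$, and it has mean $\langle\mathbf Y_i,\mathbf B^\top\mathbf X_j\rangle\mathbf 1\{\pi(l)=l\}$. These terms split into three classes, each consisting of independent variables. By Bernstein's inequality, uniformly in $i$ and $j$, the entry equals
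$$(n-h)\langle\mathbf Y_i,\mathbf B^\top\mathbf X_j\rangle+O\big(\sqrt{nmpL}+mp\big).$$
The error is $o((n-h)L)$. After normalization, every weight and every offer of round $t$ therefore changes by $o(1)$. Stage II tolerates such a change, and the errors constructed in Stage III have a fixed positive margin. ∎

## 6 Conclusion

Message passing for shuffled regression has a separate phase transition for every number of rounds, and these transitions accumulate at the maximum likelihood threshold. Near that threshold, the BRW speed gives the convergence time to leading order as long as $c-4\gg1/\log^2n$, and it ceases to do so at that scale.

The results are asymptotic. They do not cover $z\le0$, stable rank $O(\log n)$, or the finite-temperature updates.

## Appendix A: Analysis of the Near-Critical Case

### A.1 Notations

Here $\rho=n^{-\Omega(1)}$. By (5), the increments of any $L^{O(1)}$ distinct edges may be treated as i.i.d., at the price of a factor $1+o(1)$. Let $\mathbb P_0$ make them i.i.d. $\mathcal N(0,\lambda/L)$. The likelihood ratio with respect to $\mathbb P_0$ is $n^{-\lambda/2-\xi}$ per edge.

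Fix $\eta>0$ and put $\psi(w)=\frac12(1+\gamma/w^2)$. From now on, strings have $O(1/\delta)=O(L^2)$ edges, and a bounded number of their positions may be *marked*.

A *window* is a run of $\ell$ consecutive edges of a string. Let $R$ be the range of the partial sums of its increments, except that $R=0$ if some increment exceeds $L^{-1/3}$ in absolute value. The *score* of a string is
$$\Phi=\sum_{\text{edges}}\Big(\xi+\frac\delta2\Big)+\sum_{\text{marked}}\frac{\xi^2}{2\lambda}+K,$$
where
$$K=\frac1{L^2}\sum_{\text{windows}}\chi(R),\qquad\chi(R)=\frac{\pi^2}{2\max(R,\eta)^2}-\varepsilon.$$
The parameters $\ell$ and $\varepsilon$ are chosen in Lemma 4.

The excess of a string with $q$ edges is now $\Phi+q/2-\#\{\text{planted edges}\}$. This is $\Phi$ for an arm or a cycle, and $\Phi-1/2$ for a walk. It agrees with (7) for bounded, fully marked strings. A configuration now comes with a partition of its edges into boundedly many strings, and its excess is the sum of theirs.

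### A.2 Supporting lemmas

**Lemma 4.** *One can choose $\varepsilon\to0$ and $\ell=o(L^2)$ so that the following hold.*

(a) *Cutting a string in two changes the total score by $o(1)$. A string of $q$ distinct edges satisfies $\mathbb E\,n^{\Phi+q/2}\le n^{o(1)}$.*

(b) *Lemma 2 holds for these strings and configurations, with part (c) adding one string.*

(c) *Let $f,g$ be fixed Lipschitz functions with $g-f\ge\eta$. Let $S_r=S_{r-1}+\xi_r-d_r$ for $r_0<r\le r_1$, with $d_r\ge0$. In this range, suppose that $S_r\ge f(\delta r)-o(1)$ for $r$ of one parity and $S_r\le g(\delta r)+o(1)$ for $r$ of the other. Then*
$$\Phi(\xi_{r_0+1},\dots,\xi_{r_1})\ge S_{r_1}-S_{r_0}+\int_{\delta r_0}^{\delta r_1}\psi(g-f)-o(1). \tag{11}$$
*Without the constraints on $S_r$, (11) holds with $\psi$ replaced by $1/2$.*

*Proof.* First keep $\varepsilon$ fixed. Let $R_\Lambda$ be the range of Brownian motion on $[0,\Lambda]$. Fact 3 and a finite partition of the values of $\chi$ give
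$$\mathbb E\,e^{\Lambda\chi(R_\Lambda)}\le e^{-\varepsilon\Lambda+o(\Lambda)}.$$
Choose $\Lambda$ so that the left side is below $1/e$, and put $\ell=\lceil\Lambda L\rceil$. Under $\mathbb P_0$, a window contains an increment above $L^{-1/3}$ in absolute value with probability $o(1)$. Donsker's theorem then gives $\mathbb E_0\,e^{(\ell/L)\chi(R)}\le1/e$ for large $n$.

Group the windows by their starting position modulo $\ell$. Windows in one group are independent, so Jensen's inequality over the groups gives
$$\mathbb E_0\,n^K\le e^{2-q/\ell}. \tag{12}$$

(a) A cut affects at most $\ell$ windows, so it changes the score by $O(1/L)$. For unmarked strings, the moment bound is (12) after the change of measure. For marked strings, cut out the marked edges. Each of them contributes a factor $O(\sqrt L)$.

(b) Each planted edge of a configuration lies in exactly one string, so strings can meet only at an end of one of them. There are thus $L^{O(1)}$ possible shapes and markings. Lemma 2(a) now follows from the moment bound.

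Next, fix $C$. We claim that w.h.p. every unmarked simple cycle has $\Phi\le-C/L$. Changing the starting point of a cycle changes $\Phi$ by $O(1/L)$, so it suffices to consider at most $n^j/j$ cycles with $j$ pairs.

- For $j>L\sqrt{\log L}$, (12) bounds the expected number of violations by $O(\sum_j j^{-1}e^{-2j/\ell})=o(1)$.
- For smaller $j$, we have $L|K|=O(\sqrt{\log L})$. Fact 1 bounds the expected number by $e^{O(\sqrt{\log L})}\sum_j j^{-3/2}L^{-1/2}=o(1)$.

Take $C$ large enough to pay for the cuts. Erasing an unmarked simple cycle from a walk then does not lower its score. Only boundedly many erased cycles carry marks, and each has excess at most $o(1)$. Setting aside also the piece that contains a given pair proves Lemma 2(b). The proof of Lemma 2(c) is unchanged.

These statements hold for every fixed $\varepsilon$. Hence (a) and (b) remain true, with $\ell=o(L^2)$, when $\varepsilon\to0$ slowly enough.

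(c) We have $\sum\xi_r=S_{r_1}-S_{r_0}+\sum d_r$ and $K\ge-o(1)$. This proves the last sentence, and also the case $\gamma=0$.

If $\gamma>0$, then $f$ and $g$ vary by $o(1)$ over a window. A window whose drops $d_r$ sum to $d$ has $R\le g-f+3d+o(1)$. Since $\chi$ is nonincreasing and Lipschitz,
$$K\ge\int_{\delta r_0}^{\delta r_1}\frac{\gamma}{2(g-f)^2}-O(\ell/L^2)\sum d_r-o(1).$$
Adding the remaining terms of $\Phi$ gives (11). ∎

Now fix $k$ and $\tau$. Fix Lipschitz functions $f,g$ on $[0,\tau]$ such that
$$\eta\le g-f\le W<\tfrac12,\qquad f'=-\psi(g-f).$$
For $k<s\le\tau/\delta$, choose $r_0\in\{k,k+1\}$ with $s-r_0$ odd. Consider walks $x_{r_0},\dots,x_s$ through distinct pairs, with $x_s$ on a prescribed side and the last edge marked. Put $S_{r_0}=f(\delta r_0)$ and $S_r=S_{r-1}+\xi_r$, and call $S_r-f(\delta r)$ the *height*.

Such a walk is *admissible* if the following hold up to errors of $L^{-1/3}$:

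- $f(\delta r)\le S_r\le g(\delta r)$ for $r<s$;
- the height at time $s-1$ is $\theta$;
- $\xi_s=\zeta$.

We use two types. *Low* walks have $\theta=\zeta=0$. *High* walks have $s=\lfloor\tau/\delta\rfloor$, $\theta=(g-f)(\delta(s-1))$ and a fixed $\zeta>0$. Put $\nu=\frac12-\theta-\zeta-\zeta^2/2$, and assume that its limit is positive.

**Lemma 5.** *Every admissible walk has excess at least $-\nu-o(1)$. W.h.p., for every $s$ and every set of at most $L^3$ pairs, the admissible walks of either type that avoid this set have at least $n^{\nu-o(1)}$ distinct endpoints $x_s$.*

*Proof.* By (11), the score of any part of an admissible walk is at least its gain in height, minus $o(1)$. The marked edge adds a further $\zeta^2/2-o(1)$. This proves the first claim. Let $Z$ count the admissible walks.

*First moment.* We show that
$$\mathbb P_0(\text{admissible})\ge n^{-\int_0^{\delta s}\gamma/(2(g-f)^2)-\zeta^2/2-o(1)}. \tag{13}$$
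The last step costs $n^{-\zeta^2/2-o(1)}$. The process $S$ can be steered to within $L^{-1/2}$ of any prescribed sequence with steps $y_i$, with probability $\exp(-O(\sum_i(1+Ly_i^2)))$.

If $s\le L^{3/4}$, steer all earlier steps, with $y_i=O(\delta)$. This costs $n^{-o(1)}$.

Otherwise $\delta=O(L^{-3/4})$. Use $\lceil\sqrt L\rceil$ steps at the start to reach the middle of the strip, and as many at the end to reach the target height. In between, put
$$W_r=(g-f)(\delta r),\qquad\varphi_r(x)=\sin\frac{\pi(x-f(\delta r))}{W_r}$$
on the strip, with $\varphi_r=0$ outside it. For $x$ in the strip, $\Psi=\mathbb E_0\,\varphi_{r+1}(x+\xi)$ satisfies
$$\Psi\ge c'L^{-1/2},\qquad\Psi\ge e^{-\pi^2\lambda/(2LW_{r+1}^2)}\varphi_r(x)-O(\delta).$$
The second bound uses the Gaussian characteristic function and the fact that $\varphi_{r+1}$ dominates the periodic sine within distance $W_{r+1}$ of the strip.

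By the first bound, the error $O(\delta)$ can be absorbed into a factor $1+O(\delta\sqrt L)$. Over $O(1/\delta)$ steps, these factors multiply to $e^{O(\sqrt L)}$. This proves (13). Changing measure and using $f'=-\psi(g-f)$ gives $\mathbb EZ\ge n^{\nu-o(1)}$.

*Second moment.* Given an admissible walk $P$, we count the admissible walks $Q$ that meet it. The edges of $Q$ form $j\ge1$ runs shared with $P$, separated by stretches of new edges. Each shared run starts and ends with a planted edge. There are $L^{O(j)}$ overlap patterns.

By Lemma 4(a) and the bounds on the heights, the expected number of choices for a stretch is at most:

- $n^{o(1)}$ for an initial stretch, which starts at height $0$;
- $n^{-1/2+W+o(1)}$ for an inner stretch, which has $2i+1$ edges and $i$ new pairs for some $i\ge0$;
- $n^{\nu-1/2+W+o(1)}$ for a final stretch.

Since $W<1/2$, the sum over $j$ is dominated by its first term. The expected number of intersecting couples $(P,Q)$ is therefore at most
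$$\mathbb EZ\,\big(n^{o(1)}+n^{\nu-1/2+W+o(1)}\big)\le n^{-c'}(\mathbb EZ)^2.$$
Couples with the same endpoint have no final stretch, so their expected number is at most $n^{o(1)}\mathbb EZ$.

Fix $\epsilon>0$. Disjoint walks are independent. By Chebyshev's and Markov's inequalities, the following hold with probability $1-n^{-c'}$:

- $Z\ge\mathbb EZ/2$;
- each pair lies on at most $n^{-c'}\mathbb EZ$ admissible walks;
- at most $n^\epsilon\,\mathbb EZ$ couples share an endpoint.

Deleting $L^3$ pairs then leaves at least $\mathbb EZ/4$ walks. By Cauchy–Schwarz, they have at least $n^{-\epsilon}\mathbb EZ/16$ endpoints. A union bound over $s$ completes the proof. ∎

### A.3 Main computation: proof of Theorem 2

Fix $\tau\in(0,\tau_*)$ and small constants $0<\kappa<\eta$.

At $c=4$ we have $w_s\downarrow0$. Choose $k\ge1$ with $w_{k+1}<\eta$. Subtract $(-1)^{s-k}u_k$ from all messages and offers of round $s$. This preserves (3) and (4). Lemma 3 now holds in rounds $k$ and $k+1$, with $u_k$ and $u_{k+1}$ replaced by $0$ and $w_{k+1}$.

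Define $\alpha$, $\beta$ and $D=-\alpha-\beta$ on $[0,\tau]$ by
$$\alpha(0)=-4\eta,\quad\beta(0)=\eta,\qquad\alpha'=-\psi(D-2\kappa),\quad\beta'=-\psi(D).$$
Extend $\beta$ beyond $\tau$ with slope $-1/2$. Since $\omega'=2\psi(\omega)$, letting first $\kappa\to0$ and then $\eta\to0$ gives
$$\alpha\to-\omega/2\quad\text{and}\quad\beta\to-\omega/2\qquad\text{uniformly on }[0,\tau]. \tag{14}$$
We may therefore assume $D<1/2$. We apply Lemma 5 with $f=\alpha+\kappa$ and $g=-\beta-\kappa$.

Our first goal is to show that, w.h.p.,
$$\text{every message of round }r\text{ is at least }\alpha(\delta r),\qquad k\le r\le\tau/\delta. \tag{15}$$

**Step I: Large offers produce arms.** Let $k\le s=O(1/\delta)$, and assume (15) in the rounds before $s$ to which it applies. We claim that a cross offer $O^s_{vy}\ge\beta(\delta s)+x$, with $x\ge0$, gives an arm that starts with $vy$ and has excess at least $x-o(1)$.

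For $s\le k+1$, this is Lemma 3(ii). Otherwise, trace the offer backward. Put
$$S_s=O^s_{vy},\qquad S_{s-1}=-M^{s-1}_{y\to v},\qquad S_{s-2}=U^{s-2}_{\bar y},$$
and repeat with the cross offer that attains $S_{s-2}$. Stop at the first index $r_0\equiv s\pmod 2$ reached for which $S_{r_0}<\beta(\delta r_0)$ or $r_0\le k+1$.

By (4), $S_r\le S_{r-1}+\xi_r$. For $r>r_0$ of the parity of $s$, we have $S_r\ge\beta(\delta r)$. For the other parity, (15) gives $S_r\le-\alpha(\delta r)$ as long as $r\le\tau/\delta$. Apply Lemma 4(c) separately before and after time $\tau/\delta$. The arm has score at least
$$x-\big(S_{r_0}-\beta(\delta r_0)\big)-o(1).$$
If the bracket is negative, we are done. Otherwise $r_0\in\{k,k+1\}$, and we append the fully marked arm given by Lemma 3(ii). Its excess is at least the bracket, minus $o(1)$.

**Step II: Proof of (15).** Rounds $k$ and $k+1$ follow from Lemma 3(i).

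Lemmas 5 and 1(b) give the following w.h.p. For every $s$, every $v$, and every set of at most $L^3$ pairs containing $v$, some low walk avoids the set and has $A_{vx_s}\ge-\kappa/2$. The union bound over sets is valid because the probability in Lemma 1(b) is now at most $e^{-n^{c'}}$.

Suppose that (15) first fails at $M^{s+1}_{v\to x}$. Start with the configuration $H$ formed by the pairs of $v$ and $x$, with their planted edges marked. Its excess is at least $-2$. Add a low walk that avoids $H$, together with an edge $vx_s$ as above. This lowers the excess by at most $\kappa/2+o(1)$.

Call the walk *blocked* if, for some $r$ with $r-r_0$ odd, the vertex $x_r$ has a round-$r$ cross offer above $-S_r$ along an edge outside the enlarged $H$.

Suppose that it is not blocked. Start from $M^{r_0}\ge-o(1)\ge S_{r_0}$ and apply (3) along the walk. The round-$r$ message leaving $x_r$ is at least $S_r$ on a planted edge and at most $-S_r$ on a cross edge. Hence
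$$M^{s+1}_{v\to x}\ge S_s-\kappa/2\ge\alpha(\delta(s+1))+\kappa/2-o(1),$$
contrary to our assumption.

So the walk is blocked. Since $-S_r\ge\beta(\delta r)+\kappa-o(1)$, Step I and Lemma 4(b) enlarge $H$ and raise its excess by $\kappa-o(1)$. The net gain is at least $\kappa/3$. After $\lceil9/\kappa\rceil$ repetitions the excess is at least $1$, which contradicts Lemma 4(b).

This proves (15). The induction hypothesis contains no error term, so the $o(1)$ terms do not accumulate over rounds.

**Step III: Upper bounds.** Let $v$ be wrong in a round $t$ with $k<t=O(1/\delta)$. Put
$$x=\big(U^t_v-\beta(\delta t)\big)_+,\qquad x'=\big(U^{t-1}_{\bar v}-\beta(\delta(t-1))\big)_+.$$
Join the two arms from Step I by the edge $v\bar v$. By (4), the resulting walk has excess at least
$$x+x'-a_v-\tfrac12-o(1)\ge-\tfrac12-2\beta(\delta t)-o(1).$$
Lemma 4(b) gives $N_{\lfloor\tau/\delta\rfloor}\le n^{1/2+2\beta(\tau)+o(1)}$. By (14), this is the required upper bound on the number of errors.

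Every walk has excess at most $o(1)$. So, for fixed $\epsilon>0$, no row is wrong in any round $t=O(1/\delta)$ with
$$\delta t\ge\tau+\tfrac12+2\beta(\tau)+\epsilon.$$
Proposition 1 covers all later rounds. Using (14) and letting $\tau\uparrow\tau_*$ gives $\delta T\le\tau_*+o(1)$.

**Step IV: Lower bounds.** Let $t=\lfloor\tau/\delta\rfloor$. Consider high walks that end at a row, with $\zeta=\beta(\tau)-\alpha(\tau)+2\kappa$. By (14), $\nu$ can be made arbitrarily close to $1/2-\omega(\tau)>0$. By Lemma 5, these walks have at least $n^{\nu-o(1)}$ endpoints.

Define blocking as in Step II, with $H$ the walk itself and $r<t$. A blocked walk extends to a configuration of excess at least $-\nu+\kappa-o(1)$. So blocked walks account for at most $n^{\nu-\kappa+o(1)}$ endpoints.

At the endpoint of an unblocked walk, the planted offer in round $t$ is at most
$$-S_t=\alpha(\tau)-\kappa+o(1).$$
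By (15), the best cross offer is at least $\alpha(\tau)-o(1)$. This row is therefore wrong, and $N_t\ge n^{\nu-o(1)}$.

With (14), this proves the lower bound on $N_t$. Since $\tau<\tau_*$ was arbitrary, it also gives $\delta T\ge\tau_*-o(1)$. Evaluating the integral that defines $\tau_*$ gives (10). ∎

## Appendix B: Useful Facts

**Fact 1.** For a Gaussian variable $G$ and real $x$,
$$\mathbb P(G\ge-x)\le\frac{e^x\,\mathbb Ee^G}{\sqrt{2\pi\operatorname{Var}G}}.$$
This follows by tilting the law by $e^G$ and bounding the tilted density by its maximum.

**Fact 2 (Slepian's inequality).** Let $G_1,\dots,G_N$ be centered and jointly Gaussian, with unit variances and correlations at most $r\in[0,1]$. For i.i.d. standard normals $Z_0,\dots,Z_N$,
$$\mathbb P\big(\max_iG_i<x\big)\le\mathbb P\big(\sqrt r\,Z_0+\sqrt{1-r}\,\max_{i\ge1}Z_i<x\big).$$

**Fact 3 (from the law of the range in Feller, 1951).** Let $R_\Lambda$ be the range of standard Brownian motion on $[0,\Lambda]$. For each fixed $r>0$, as $\Lambda\to\infty$,
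$$\log\mathbb P(R_\Lambda\le r)\sim-\frac{\pi^2\Lambda}{2r^2}.$$
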